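# With Matrix–Vector Workers and Near-Linear Download, Saving One Round Costs a Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-iteration coded computing encodes an $N\times N$ matrix offline so that $n$ linear iterations need fewer than $n$ rounds online. Its workers still multiply $n$ times in sequence. We ask whether a stronger, nonlinear encoder can remove these steps. In exact real arithmetic, we prove that every scheme with fewer than $n$ rounds obeys a trade-off among encoding cost, online nonlinear work and download, governed by the border rank of matrix multiplication. Suppose that $n=N^{o(1)}$, that the workers answer each round with matrix–vector products, and that the download is $N^{1+o(1)}$. Then saving even one round requires $N^{\omega-o(1)}$ offline operations, where $\omega$ is the matrix multiplication exponent. This is tight, since the same cost reduces the computation to a single round. The bound allows unlimited storage, any number of workers, and an adaptive semialgebraic master with unlimited computation. Under the same assumptions, no cheaper preconditioner improves the order of convergence of a linear solver as the system matrix approaches the identity.**

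## I. Introduction

We prove a converse for iterative computing that holds against nonlinear encoders. Haddadpour, Yang, Cadambe and Grover [1] showed that offline encoding lets many iterations share one round of communication. Behind their construction lies a broader question, also pursued in [4]: can preparation overcome the serial nature of an iterative algorithm?

We relate this question to matrix multiplication. Our contributions are as follows.

- We bound from below the arithmetic cost of every real-arithmetic scheme that performs $n$ iterations in fewer than $n$ rounds (Theorem 1).
- For $n=N^{o(1)}$, matrix–vector workers and near-linear download, we show that the offline cost of saving one round has the same exponent, $\omega$, as the cost of saving $n-1$ rounds (Corollary 1).
- Under corresponding size restrictions, we extend the bound to sequential steps inside a worker and to the order of convergence of preconditioned solvers (Corollaries 2 and 3).

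### A. Motivation: What Can Offline Computation Buy?

On a quadratic loss, $n$ steps of gradient descent or accelerated gradient descent produce a vector $p(A)x+q(A)y$, where $p$ and $q$ are polynomials [1]. The symmetric matrix $A$ is available offline, and the vectors arrive online. For a converse, it suffices to set one vector to zero and study $f(A)x$ with $f$ of degree $n$.

There are three familiar approaches.

1. The baseline multiplies by $A$ once per round, for $n$ rounds.
2. Cross-iteration coded computing (CICC) uses one round, during which each worker performs $n$ successive multiplications by coded matrices.
3. An encoder forms $f(A)$ offline by matrix multiplication. One online product then suffices.

Only the third approach shortens the chain of products, but it pays for full matrix multiplication. Many cheaper encoders are conceivable. They could form entrywise products, invert small blocks, or multiply $A$ by thin matrices. Could one of them save even a single step?

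The obvious reduction gives no answer. Running a scheme on $N$ vectors recovers $f(A)$, but each online round then becomes a matrix multiplication itself. The difficulty is to show that the cost must fall on the encoder.

### B. Contribution: A Converse for Nonlinear Encoders

We regard the encoder and the workers as one finite program over $\mathbb R$, which may branch on signs. Thus storage is unlimited and workers may share data freely. A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This covers every finite computation with arithmetic and comparisons.

**Algorithm 1** GeneralScheme$(A,x)$

1. **[A] Offline:** The program reads $A$, computes, and stores its results.
2. **[B] Online:** For rounds $j=1,\dots,r$:
   - The master sends finitely many *coefficients*, each a semialgebraic function of $x$ and all earlier answers.
   - The program continues and returns some of its values as *answers*.
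3. **[C] Post-processing:** The master outputs $\operatorname{out}(A,x)$, a semialgebraic function of $x$ and all answers.

The master's computation is free. Within the program, additions are free, as is multiplication by a real constant or a coefficient. Every other multiplication, division or square root is *charged*. We use three worst-case costs:

- $S$ is the number of charged operations offline.
- $T$ is the number of charged operations online.
- $D$ is the total number of scalar answers, or the download.

We speak of *matrix–vector workers* when $T=0$. Such workers can multiply any stored matrices by any received vectors.

Our accuracy requirement is weaker than exact computation.

**Definition 1.** Let $f(z)=\sum_k f_kz^k$ converge near zero. A scheme defined on all symmetric matrices of sufficiently small norm *has order $n$ for $f$* if, for every symmetric $A$ and every $x$,
$$\operatorname{out}(\varepsilon A,x)=f(\varepsilon A)x+o(\varepsilon^n)\qquad\text{as }\varepsilon\to0^+.$$

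The *rank* of a trilinear form is the least number of products of three linear forms that sum to it. Its *border rank* is the least $R$ for which it is a limit of complex forms of rank at most $R$. Let $\underline R(u,u,v)$ be the border rank of $\operatorname{tr}(Z_1Z_2Z_3)$ for matrices of sizes $u\times u$, $u\times v$ and $v\times u$. This is the standard measure for multiplying a $u\times u$ matrix by a $u\times v$ matrix.

**Theorem 1.** *Let $n\ge2$ and $f_n\ne0$. Suppose that a scheme of the form in Algorithm 1 has order $n$ for $f$ and uses fewer than $n$ rounds. Put*
$$u=\left\lfloor\frac{N}{7n(n+1)}\right\rfloor.$$
*Then, for every integer $v$ with $1\le v\le u^2/(D+N)$,*
$$S+7nv\,T\ \ge\ \tfrac12\,\underline R(u,u,v).\tag{1}$$

### C. Related Work

CICC [1], [2] builds on MatDot codes [3] and uses a linear encoder. Yu, Maddah-Ali and Avestimehr [5] relate the recovery threshold of linear codes for one matrix product to bilinear complexity. Theorem 1 instead relates bilinear complexity to the number of rounds.

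The closest iteration lower bounds either restrict the local operations of the machines [6] or give access to the matrix only through matrix–vector queries [7], [8]. They hold at a prescribed accuracy, which ours does not. However, they do not cover an algorithm that first reads the whole matrix and preprocesses it nonlinearly. To our knowledge, Theorem 1 is the first lower bound on the number of iterations that permits general preprocessing up to the cost of matrix multiplication.

Hyafil and Kung [9] prove work–depth trade-offs for scalar linear recurrences. The reliance of fast parallel algorithms on matrix powering is known as the transitive-closure bottleneck [10]. Corollary 2 establishes an algebraic form of it for networks of limited width. Bürgisser, Karpinski and Lickteig [11] show that several specified linear-algebra tasks are as hard as matrix multiplication. Here the encoder's output is unspecified.

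We borrow four ideas:

- bounding second derivatives by the number of multiplications, from Strassen [12];
- measuring real-valued communication through derivatives, from Abelson [13];
- passing to Borel-fixed subspaces, as in Landsberg and Michałek [14];
- tracking progress along a chain, as in pointer chasing [15].

Section II proves Theorem 1 and evaluates its costs. Section III treats local iterations and linear solvers.

## II. A Converse for Cross-Iteration Computing

### A. Preliminary Lemmas

The *density* of a subspace is its dimension divided by that of its ambient space. The first lemma says that matrix multiplication stays hard on subspaces whose densities sum to more than two.

**Lemma 1.** *Let $g,u,v$ be positive integers, $h=gu$ and $t=gv$. Restrict $\operatorname{tr}(Z_1Z_2Z_3)$ to subspaces of $\mathbb R^{h\times h}$, $\mathbb R^{h\times t}$ and $\mathbb R^{t\times h}$ whose densities satisfy*
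$$\theta_1+\theta_2+\theta_3\ge2+6/g.$$
*The restricted form has border rank at least $\underline R(u,u,v)$.*

The proof is in the appendix. The second lemma is Puiseux's theorem with parameters [17].

**Lemma 2.** *Let $\mathcal O$ be an open ball, and let $\phi(B,\varepsilon)$ be semialgebraic on $\mathcal O\times(0,\varepsilon_0)$. After replacing $\mathcal O$ by a ball inside it and decreasing $\varepsilon_0$, we have*
$$\phi(B,\varepsilon)=\varepsilon^{-k}\psi(B,\varepsilon^{1/p}),$$
*where $k\ge0$ and $p\ge1$ are integers and $\psi$ is analytic on $\mathcal O\times(-\varepsilon_0^{1/p},\varepsilon_0^{1/p})$.*

We call this replacement *shrinking*. After shrinking, $\phi$ is smooth, and it is constant if it takes finitely many values. If $\phi$ has a finite pointwise limit as $\varepsilon\to0^+$, then the negative powers in its expansion vanish identically. The limit is then smooth, and the derivatives of $\phi$ in $B$ converge to those of the limit.

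### B. Proof of Theorem 1

We run the scheme on many vectors and find a round in which its answers advance too quickly along a matrix product. Differentiating in directions invisible to the earlier answers then removes the free online multiplications.

Add empty rounds so that there are exactly $n-1$. Set
$$g=7n,\qquad h=gu,\qquad t=gv,\qquad R=2(S+tT).$$
Then $(n+1)h\le N$ and $t\le h$. We must show that $\underline R(u,u,v)\le R$. Matrices carry the inner product $\langle U,V\rangle=\operatorname{tr}(U^TV)$.

**Step 1: A matrix product inside $f(A)$.** Let $B=(B_1,\dots,B_n)$ consist of $h\times h$ matrices. Divide the first $(n+1)h$ coordinates into blocks $0,\dots,n$. Define the symmetric matrix $A(B)$ by placing $B_i$ in block $(i,i-1)$, placing $B_i^T$ in block $(i-1,i)$, and setting all other entries to zero.

Block $(n,0)$ of $A(B)^k$ is zero for $k<n$ and equals $B_n\cdots B_1$ for $k=n$. Let $V_0$ consist of the first $t$ columns of $I_h$, and put
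$$V_j=B_j\cdots B_1V_0.$$

Run the offline phase once on $\varepsilon A(B)$. Run the online phase on each of the first $t$ standard basis vectors. Together these runs use at most $S+tT$ charged operations.

Collect block $n$ of the $t$ outputs in an $h\times t$ matrix, divide it by $f_n\varepsilon^n$, and call the result $\widehat V$. By Definition 1,
$$\widehat V(B,\varepsilon)\longrightarrow V_n(B)\qquad(\varepsilon\to0^+).\tag{2}$$

**Step 2: The subspaces seen by the answers.** Let $\mathbf a_j(B,\varepsilon)$ list all answers from rounds $1,\dots,j$ of all $t$ runs. It has at most $tD$ entries, and $\mathbf a_0$ is empty.

Work on a ball $\mathcal O$ on which every $B_i$ is invertible, so that every $V_j$ has rank $t$. By finitely many shrinkings, we may assume that:

- each run follows a fixed branch;
- every value in each run is smooth and has constant sign;
- the Jacobian of each $\mathbf a_j$ in $B$ has constant rank.

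For fixed $\varepsilon$, a coefficient sent in round $j$ is constant on the fibers of $\mathbf a_{j-1}$. By the constant rank theorem, it is locally a smooth function of $\mathbf a_{j-1}$. Likewise, $\widehat V$ is locally a smooth function of $\mathbf a_{n-1}$.

For $0\le j\le n-1$, define
$$G_j=\operatorname{span}\{\nabla_{B_{j+1}}a:\ a\text{ is an entry of }\mathbf a_j\}\subseteq\mathbb R^{h\times h}.$$
Let $\Pi_j(B,\varepsilon)$ be the orthogonal projector onto $G_j$. Its entries are bounded and semialgebraic. Hence it has a limit $\overline\Pi_j(B)$, which projects onto a space $\overline G_j$ of dimension at most $tD$. After shrinking, this limit and (2) also hold for derivatives in $B$.

We measure progress by the spaces
$$\mathcal Y_j=\{Y\in\mathbb R^{h\times t}:\ YV_j^T\in\overline G_j\}.$$
Shrink once more so that their dimensions are constant on $\mathcal O$.

Since $\overline G_0=0$ and $V_0$ has rank $t$, we have $\mathcal Y_0=0$. At the other end, the chain rule gives $\nabla_{B_n}\langle Y,\widehat V\rangle\in G_{n-1}$ for every $Y$. Taking limits gives $YV_{n-1}^T\in\overline G_{n-1}$. Thus $\mathcal Y_{n-1}=\mathbb R^{h\times t}$.

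Consequently, some $j\in\{1,\dots,n-1\}$ satisfies
$$\frac{\dim\mathcal Y_j-\dim\mathcal Y_{j-1}}{ht}\ \ge\ \frac1{n-1}\ \ge\ \frac7g.\tag{3}$$
Fix this $j$ and a point $B\in\mathcal O$.

**Step 3: Only charged operations contribute second derivatives.** Fix $\varepsilon$, and let $K$ be the kernel of the Jacobian of $\mathbf a_{j-1}$ at $B$. For any value $z$ in the computation, let $dz$ and $d^2z$ denote its first and second derivatives in $B$, restricted to $K$ and $K\times K$.

We claim that there are at most $R$ rank-one bilinear forms whose span contains $d^2z$ for every value $z$ computed through round $j$. We add forms to a list while following the computation in order.

- Constants and entries of $\varepsilon A(B)$ have zero second derivative. Sums require no new forms.
- A coefficient $c$ sent through round $j$ is locally a smooth function of earlier answers, all of which belong to $\mathbf a_{j-1}$. Hence $dc=0$, and $d^2c$ is a linear combination of those answers' second derivatives.
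- A free product therefore satisfies $d^2(cz)=c\,d^2z+z\,d^2c$ and requires no new forms.
- A charged product requires at most two new forms, because
$$d^2(zw)=z\,d^2w+w\,d^2z+dz\otimes dw+dw\otimes dz.$$
- For a quotient $z=w'/w$, apply this identity to $w'=zw$ and solve for $d^2z$. For a square root, apply it to $w'=z^2$. A square root that vanishes is identically zero, by the constant-sign assumption.

The offline phase is shared by all runs. The list therefore has at most $2(S+tT)=R$ forms, as claimed.

**Step 4: A trilinear form of small border rank.** Write $\partial_H$ for differentiation of $B_j$ in the direction $H$. On three copies of $\mathbb R^{h\times h}$, define
$$\tau_\varepsilon(H,W,X)=\Big\langle\big(\partial_{(I-\Pi_{j-1})H}\,\Pi_j\big)\Pi_jX,\ (I-\Pi_j)W\Big\rangle.\tag{4}$$
We show that $\tau_\varepsilon$ has rank at most $R$. Because of the projectors in (4), it suffices to consider
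$$H\perp G_{j-1},\qquad W\perp G_j,\qquad X\in G_j.$$

Let $a$ be an entry of $\mathbf a_j$, and abbreviate $\nabla a=\nabla_{B_{j+1}}a$. Differentiating $\Pi_j\nabla a=\nabla a$ gives
$$(\partial_H\Pi_j)\nabla a=(I-\Pi_j)\,\partial_H\nabla a.$$
Therefore
$$\tau_\varepsilon(H,W,\nabla a)=\langle\partial_H\nabla a,W\rangle.$$
This is the second derivative of $a$ in two directions: $H$ in block $B_j$, and $W$ in block $B_{j+1}$.

Both directions belong to $K$. The first does because $H\perp G_{j-1}$. The second does because $W\perp G_j$ and $\mathbf a_j$ contains $\mathbf a_{j-1}$.

The gradients $\nabla a$ span $G_j$. By Step 3, every bilinear form $\tau_\varepsilon(\cdot,\cdot,X)$ thus lies in the span of the same $R$ rank-one forms. Its coefficients in that span can be chosen linearly in $X$, so $\tau_\varepsilon$ has rank at most $R$.

Letting $\varepsilon\to0^+$, we obtain a form $\overline\tau$ of border rank at most $R$. It is given by (4) with $\overline\Pi$ in place of $\Pi$.

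**Step 5: This form contains matrix multiplication.** Put
$$\mathcal W=\{W\perp\overline G_j:\ WV_j=0\},\qquad
\mathcal U=\{HV_{j-1}:\ H\perp\overline G_{j-1}\}.$$
The identity $\langle Y,HV_{j-1}\rangle=\langle YV_{j-1}^T,H\rangle$ shows that $\mathcal U=\mathcal Y_{j-1}^{\perp}$. Also,
$$\operatorname{codim}\mathcal W\le t(D+h)\le gv(D+N)\le gu^2=h^2/g.$$
By (3), the densities of $\mathcal W$, $\mathcal U$ and $\mathcal Y_j$ sum to at least
$$(1-1/g)+1+7/g=2+6/g.\tag{5}$$

Take $Y\in\mathcal Y_j$. As $B$ varies, $\mathcal Y_j$ is the kernel of a smooth linear map of constant rank. We can therefore extend $Y$ locally to a smooth function with values in $\mathcal Y_j$. The matrix $X=YV_j^T$ then satisfies $\overline\Pi_jX=X$ near $B$.

Differentiate this identity as in Step 4, and use $\partial_HV_j=HV_{j-1}$. For $H\perp\overline G_{j-1}$ and $W\in\mathcal W$, we get
$$\begin{aligned}
\overline\tau(H,W,YV_j^T)
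&=\langle\partial_H(YV_j^T),W\rangle\\
&=\langle\partial_HY,WV_j\rangle+\langle Y,WHV_{j-1}\rangle\\
&=\operatorname{tr}\big(W\,(HV_{j-1})\,Y^T\big).
\end{aligned}$$

Choose a linear right inverse of the surjection $H\mapsto HV_{j-1}$ from $\overline G_{j-1}^{\perp}$ onto $\mathcal U$. Then $\operatorname{tr}(WUY^T)$ on $\mathcal W\times\mathcal U\times\mathcal Y_j$ arises from $\overline\tau$ by a linear substitution in each argument. Its border rank is therefore at most $R$. Lemma 1 and (5) give $\underline R(u,u,v)\le R$. ∎

### C. Cost of Saving a Round

Let $\omega(1,1,k)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^k$ matrix. It is continuous in $k$, with $\omega(1,1,0)=2$ and $\omega(1,1,1)=\omega$. Bini's conversion of approximate algorithms into exact ones [16] gives, for $u\ge2$,
$$\underline R(u,u,v)\ge u^{\omega(1,1,\log_uv)}.\tag{6}$$

**Corollary 1.** *In Theorem 1, suppose that $n=N^{o(1)}$ and $D\le N^{1+\delta+o(1)}$ for a fixed $0\le\delta<1$. Then, for each fixed $0\le k\le1-\delta$,*
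$$S+N^kT\ \ge\ N^{\omega(1,1,k)-o(1)}.$$
*In particular, $T=0$ and $D\le N^{1+o(1)}$ imply $S\ge N^{\omega-o(1)}$.*

*Proof.* We have $u=N^{1-o(1)}$. Take
$$v=\min\{\lfloor N^k\rfloor,\ \lfloor u^2/(D+N)\rfloor\}=N^{k-o(1)}$$
in (1), and apply (6). ∎

For a polynomial $f$ of degree $n$, the following costs are achievable.

| Scheme | Rounds | $S$ | $T$ | $D$ |
|---|---|---|---|---|
| Baseline | $n$ | $0$ | $0$ | $nN$ |
| Form $f(A)$ offline | $1$ | $nN^{\omega+o(1)}$ | $0$ | $N$ |
| Iterate at one worker | $1$ | $0$ | $nN^2$ | $N$ |

The last two rows match Corollary 1 at $k=1$ and $k=0$, respectively. Both ends of the trade-off are therefore tight up to a factor $N^{o(1)}$.

**Remark 1.** It is now known that $\omega\le9/4$ [19], and a matching lower bound has been announced [20]. Our proofs use neither result. If $\omega=9/4$, saving one round with matrix–vector workers costs $N^{9/4-o(1)}$ operations in the regime above, whereas the entire baseline costs $N^{2+o(1)}$.

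For larger $n$, take $T=0$ and $D\le nN$. Whenever $N/n^5$ is sufficiently large, Theorem 1 gives $S=\Omega\big((N/n^5)^\omega\big)$. If $\omega=9/4$, this exceeds the baseline's $nN^2$ work by a polynomial factor for all $n\le N^{1/50}$.

## III. Sequential Depth and Preconditioning

### A. Iterations Inside a Worker

CICC saves rounds through local iteration, which our model charges to $T$. We can also count each local product as a round and obtain a bound on sequential depth.

A *matrix–vector network* is an online computation that accesses the encoded data only through matrix–vector products. Each input vector, and the final output, may be any semialgebraic function of $x$ and earlier products. The *depth* is the largest number of products on a chain of dependencies. The *total width* is the sum of the lengths of all product vectors.

**Corollary 2.** *Let $2\le n=N^{o(1)}$, $f_n\ne0$ and $0\le\delta<1$. Suppose that a matrix–vector network has order $n$ for $f$, depth less than $n$, and total width at most $N^{1+\delta+o(1)}$. Then its encoder satisfies*
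$$S\ge N^{\omega(1,1,1-\delta)-o(1)}.$$

*Proof.* Perform all products of depth $j$ in round $j$, and let the master do the processing between products. This gives a scheme with $T=0$ whose download is the total width. Apply Corollary 1 with $k=1-\delta$. ∎

With $P$ workers, CICC has depth $n$ and total width $O(nPN)$. For $n,P=N^{o(1)}$, its depth is therefore exactly optimal among networks of near-linear total width whose encoding exponent is below $\omega$.

### B. Linear Solvers

A solver for $(I-A)z=x$ need not reproduce any particular iterate. With $r$ rounds, the baseline returns $\sum_{k=0}^rA^kx$, whose error is $O(\|A\|^{r+1}\|x\|)$ as $A\to0$. Improving this order is as hard as matrix multiplication.

**Corollary 3.** *Fix $\gamma>0$. Consider schemes with $1\le r=N^{o(1)}$ rounds and*
$$T=0,\qquad D\le N^{1+o(1)},\qquad S\le N^{\omega-\gamma}.$$
*For all large $N$, there are a symmetric $A$, a vector $x$ and a constant $c>0$ such that*
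$$\big\|\operatorname{out}(\varepsilon A,x)-(I-\varepsilon A)^{-1}x\big\|\ge c\,\varepsilon^{r+1}$$
*for all sufficiently small $\varepsilon>0$.*

*Proof.* Apply Corollary 1 to $f(z)=1/(1-z)$ with $n=r+1$. The scheme cannot have order $r+1$, so for some $A$ and $x$ the error divided by $\varepsilon^{r+1}$ does not tend to zero. This ratio is semialgebraic in $\varepsilon$ and hence has a limit in $(0,\infty]$. ∎

In particular, consider any procedure that factors $(I-A)^{-1}$ exactly into $N^{o(1)}$ matrices with dimensions at most $N^{1+o(1)}$. Whatever form its factors take, it requires $N^{\omega-o(1)}$ operations.

## IV. Conclusion

For $N^{o(1)}$ iterations, matrix–vector workers and near-linear download, an encoder with exponent below $\omega$ saves no round. An encoder with exponent $\omega$ can save all but one.

Three questions remain open.

- The theorem measures arithmetic and download. It does not determine the storage redundancy needed by workers that iterate locally, which is also asked in [1].
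- The constant and the range of $\varepsilon$ in Corollary 3 may depend on $N$ and on the scheme. We prove no bound at a fixed condition number and fixed accuracy.
- Since $\omega(1,1,1/2)=2$ [21], our bound gives no exponent above two once the download reaches $N^{3/2}$. We do not know whether such wide schemes can save steps cheaply.

## Appendix A: Proof of Lemma 1

Complexify the three subspaces, and let $R$ be the border rank of the restricted form. Consider all triples of subspaces of the same dimensions on which the trace form has border rank at most $R$.

These triples form a nonempty subset of a product of Grassmannians. The subset is Zariski closed, because border rank at most $R$ is a closed condition and Grassmannians admit local regular choices of bases. It is invariant under
$$(Z_1,Z_2,Z_3)\longmapsto(P_1Z_1P_2^{-1},\ P_2Z_2P_3^{-1},\ P_3Z_3P_1^{-1}).$$

Borel's theorem says that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point [18]. Apply it to the group of triples $(P_1,P_2,P_3)$ of invertible upper triangular matrices. We may thus assume that all three subspaces are fixed by this group.

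Independent row and column scalings act on distinct matrix units by distinct characters. Each subspace is therefore spanned by matrix units. Triangular invariance further implies that its set of positions is closed under moving up or to the right.

Divide each of the three matrix shapes into a $g\times g$ array of equal blocks. Call a block *full*, *empty* or *mixed* according as the subspace contains all, none, or some but not all of its matrix units.

If a block is nonempty, every block strictly above it and strictly to its right is full. Each of the $2g-1$ antidiagonals therefore contains at most one mixed block. The fraction of empty blocks for the $i$th subspace is at most $1-\theta_i$. Hence its fraction of blocks that are not full is less than $1-\theta_i+2/g$.

Choose $i_1,i_2,i_3$ independently and uniformly from $\{1,\dots,g\}$. Inspect blocks $(i_1,i_2)$, $(i_2,i_3)$ and $(i_3,i_1)$ of the three respective shapes. The probability that at least one is not full is less than
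$$3-(\theta_1+\theta_2+\theta_3)+6/g\le1.$$
Some choice thus makes all three blocks full. On those blocks, the trace form is exactly the matrix multiplication form with dimensions $u,u,v$. Therefore $\underline R(u,u,v)\le R$. ∎
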